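\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Prop}{Proposition}
\newtheorem{Claim}{Claim}
\newtheorem{Def}{Definition}
\newenvironment{proof}{\noindent\textbf{Proof }}{\hfill$\Box$\medskip}
\newcommand\pr{\mathbf{Pr}}
\newcommand\av{\mathbf{E}}

\begin{document}
\title{Two outcomes suffice: a short proof that weak coin flipping\\ gives two players correlated equilibrium payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kerenidis and Zhang showed that two players can approximately secure the payoffs of any correlated equilibrium with no mediator and no computational assumption. They do so in an approximate Nash equilibrium of an extended game, which adds quantum communication before the original game and an Accept/Reject stage after it.

We give a simpler proof. Payoff vectors of two players lie in the plane, so every lottery is weakly dominated by a lottery on two outcomes about which the players' interests are opposed. To choose between the two, the players halve an integer repeatedly, and a weak coin flip decides each rounding. The analysis is one geometric sum. As in the original proof, the only outside result used is Mochon's quantum weak coin flipping, and the polynomial time bound treats it as a subroutine. The new proof also removes the additive loss in payoff from the original theorem.
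\end{abstract}

\section{Introduction}

In a correlated equilibrium \cite{Aum74}, a mediator draws a joint strategy and privately tells each player what to play. Both players may earn more this way than in any Nash equilibrium, so it is natural to ask whether they can earn as much on their own. Dodis, Halevi and Rabin \cite{DHR00} showed that computationally bounded players can, under cryptographic assumptions. Kerenidis and Zhang \cite{KZ11} obtained an unconditional result for players who share a quantum channel. In their extended game, the players first agree on a joint strategy, then play the original game, and finally accept or reject the play. A rejection leaves both with payoff $0$.

The difficulty lies in the first stage. The available tool is Mochon's weak coin flipping \cite{Moc07}, in which a cheater cannot win with probability much above $1/2$, but is free to lose on purpose. It is suited to a choice between two alternatives on which the players disagree. A correlated equilibrium, however, may involve many outcomes, which the players rank in unrelated ways.

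Our observation is that two outcomes are always enough. Suppose, for example, that the players can meet in three places, with payoffs $(1,0)$, $(2/5,2/5)$ and $(0,1)$, and get nothing if they miss each other. A uniformly random meeting place is a correlated equilibrium worth $7/15$ to each. A fair lottery between the first and last places is worth $1/2$ to each. In general, we move the payoff vector up to the Pareto frontier of the payoff polygon. There it lies on an edge, and each player favors a different end of that edge. Only one probability remains to be protected, and each player wants to push it in one known direction. This gives the following.

\begin{Thm}[informal]
Let $p$ be a correlated equilibrium of a finite two-player game with payoffs in $[0,1]$, and let $\varepsilon>0$. There is an extended game, with quantum communication and a final Accept/Reject stage, that has an $\varepsilon$-Nash equilibrium paying each player at least as much as $p$. For rational inputs, this equilibrium is computable in polynomial time, with weak coin flipping as a subroutine.
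\end{Thm}

We now compare the two proofs. The protocol of \cite{KZ11} approximates $p$ by a multiset of joint strategies and selects an index into it one bit at a time. For every bit, the players compute conditional expected payoffs and announce their preferences. The analysis is an induction on the $\ell_1$ distance between the honest and dishonest distributions of prefixes. That distance can be large when a cheater loses on purpose, so the argument first restricts attention to cheaters who announce truthfully and try to win each flip. Our proof has no multiset, no conditional payoffs, no announced preferences and no distance between distributions, and it applies directly to every cheater. It also needs less of the coin: the number of flips and their bias depend only on $\varepsilon$, and not on the game.

Several ingredients come from earlier work. The extended game, and the step from a sampling protocol to an equilibrium, are due to Kerenidis and Zhang. The geometric lemma is the familiar boundary case of Carath\'eodory's theorem in the plane. The halving procedure is the unbalanced weak coin of Chailloux and Kerenidis \cite[Section 4.1]{CK09} with its recursion unrolled, preceded here by one randomized rounding that makes the honest probability exact. Our contribution is to reduce the whole theorem to a single such coin. We prove all of these steps below.

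Three remarks delimit the result. First, as in \cite{KZ11}, it concerns the payoffs of $p$ rather than the distribution itself, and Nash equilibrium rather than any refinement; see \cite{HNR13} on empty threats in the classical setting. Second, the theorem of \cite{KZ11} is stated for two players, and we do not treat the extension to more players that is sketched there. Third, neither proof gives polynomial time for the work \emph{inside} a coin flip, since Miller \cite{Mil20} later showed that bias $\eta$ requires $\exp(\Omega(\eta^{-1/2}))$ messages. The appendix, which the proof does not use, shows that no choice of equilibrium avoids a cost of this kind.

\section{Preliminaries}

\subsection{Game Theory}

A two-player game $G$ has a finite set $S=S_1\times S_2$ of joint strategies and payoff functions $u_1,u_2:S\to[0,1]$; this is the normalization of \cite{KZ11}. We write $u(s)=(u_1(s),u_2(s))$, and $u(p)=\av_{s\leftarrow p}[u(s)]$ for a distribution $p$ on $S$. Vectors are compared coordinatewise.

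\begin{Def}
A distribution $p$ on $S$ is a \emph{correlated equilibrium} if, when $s\leftarrow p$ and each Player $i$ is told only $s_i$, neither player gains in expectation by unilaterally playing something else. A pair of strategies in a game is an \emph{$\varepsilon$-Nash equilibrium} if no unilateral change of strategy raises the deviating player's expected payoff by more than $\varepsilon$.
\end{Def}

\subsection{Cryptography}

In a protocol, the players start without shared randomness or entanglement and exchange quantum messages in turn, on a fixed finite schedule. An honest player uses finite-dimensional registers and replaces a missing or malformed message by a default one. A dishonest player is unrestricted.

\begin{Def}
In a \emph{weak coin flip with bias $\eta$}, written $WCF(\eta)$, each player ends by naming a winner, Player 1 or Player 2.
\begin{itemize}
\item Two honest players name the same winner, who is uniformly distributed.
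\item An honest player names the opponent with probability at most $1/2+\eta$, whatever the opponent does.
\end{itemize}
\end{Def}

\begin{Prop}[Mochon \cite{Moc07}; see also \cite{ACGKM16}]\label{mochon}
A quantum $WCF(\eta)$ protocol exists for each $\eta>0$.
\end{Prop}

Explicit protocols are given in \cite{ARVW25}. We will run flips strictly one after another, with an honest player using fresh registers each time. The bound $1/2+\eta$ then holds even conditioned on the honest player's earlier classical results. Indeed, given those results, the cheater holds some state independent of the fresh registers, and he could have prepared that state himself in an attack on a single flip. Sequential composition is treated in general in \cite{WHBT25}.

The next definition is the case $\delta=0$ of the sampling task of \cite{KZ11}, where $\delta$ is the payoff loss allowed to honest players.

\begin{Def}\label{css}
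In an \emph{$\varepsilon$-Correlated Strategy Sampling} protocol for $G$ and $p$, each player outputs an element of $S$, and the following hold for some vector $v\ge u(p)$.
\begin{enumerate}
\item Two honest players output the same $s$, and $\av[u(s)]=v$.
\item If Player $i$ is dishonest and the other player, $h$, is honest, then the output $s$ of Player $h$ satisfies
\[ \av[u_i(s)]\le v_i+\varepsilon \qquad\text{and}\qquad \av[u_h(s)]\ge v_h-\varepsilon. \]
\end{enumerate}
\end{Def}

\section{The extended game}

We use the extended game of \cite{KZ11}, with the message schedule of the sampling protocol in Section~\ref{sampling}.

\begin{center}
\fbox{\begin{minipage}{6in}
\textbf{Extended Game $Q$}
\begin{enumerate}
\item \textbf{Communication Stage}: The players exchange quantum messages in turn.
\item \textbf{Game Stage}: Each chooses a move of $G$, and the moves are then revealed.
\item \textbf{Checking Stage}: Each in turn plays Accept or Reject.
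\end{enumerate}
If both accept, they receive their payoffs in $G$. Otherwise both receive $0$.
\end{minipage}}
\end{center}

Here is the precise form of the theorem.

\setcounter{Thm}{0}
\begin{Thm}\label{main}
Let $G$ be a finite two-player game with payoffs in $[0,1]$, let $p$ be a correlated equilibrium of $G$ (or any distribution on $S$), and let $0<\varepsilon\le1$. The extended game $Q$ has an $\varepsilon$-Nash equilibrium $\sigma$ in which each Player $i$ has expected payoff at least $u_i(p)$.

The strategies in $\sigma$ are classical randomized programs that make $\lceil\log_2(2/\varepsilon)\rceil$ calls to a $WCF(\varepsilon/4)$ subroutine. If $G$ and $p$ are given by rational numbers of total length $n$, these programs can be computed in time $\mathrm{poly}(n,\log(1/\varepsilon))$.
\end{Thm}

\begin{proof}
Section~\ref{sampling} constructs an $\varepsilon$-Correlated Strategy Sampling protocol within the stated resources. In $\sigma$, each player runs it honestly, plays his own coordinate of the joint strategy that he outputs, and accepts exactly when the opponent has played the other coordinate. By Property 1, the payoff vector of $\sigma$ is $v\ge u(p)$.

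Let Player $i$ deviate in any way, and let $s$ be the output of his honest opponent. If Player $i$ plays $s_i$, he receives $u_i(s)$ or $0$. If he plays anything else, he is rejected and receives $0$. Since $u_i\ge0$, his expected payoff is at most $\av[u_i(s)]$, which is at most $v_i+\varepsilon$ by Property 2.
\end{proof}

The formal statement in \cite[Section 3]{KZ11} allows a payoff loss $\delta>0$ and time polynomial in $1/\delta$, $1/\varepsilon$ and the size of $G$. It follows from Theorem~\ref{main}: if the entries of $p$ are long or irrational, first round $p$ to within $\delta$ in total variation distance.

\section{The Correlated Strategy Sampling procedure}\label{sampling}

We first replace $p$ by a lottery on at most two joint strategies.

\begin{Lem}\label{two}
For every distribution $p$ on $S$ there are $a,b\in S$, possibly equal, and $\lambda\in[0,1]$ with
\begin{equation}\label{pair}
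u_1(a)\ge u_1(b),\qquad u_2(a)\le u_2(b),\qquad v:=\lambda u(a)+(1-\lambda)u(b)\ \ge\ u(p).
\end{equation}
\end{Lem}

\begin{proof}
The convex hull $H\subset\mathbb{R}^2$ of the points $u(s)$ is a polygon, possibly a segment or a point, and it contains $u(p)$. Among the points of $H$ that are $\ge u(p)$, let $v$ maximize $v_1+v_2$. No other point of $H$ is $\ge v$, so $v$ is on the boundary of $H$. If $v$ is a vertex $u(a)$, take $b=a$. Otherwise $v$ lies strictly inside an edge with endpoints $u(a)$ and $u(b)$. Neither endpoint is $\ge$ the other, because it would then be $\ge v$. So the players rank $a$ and $b$ in opposite orders, and we let $a$ be the one that Player 1 prefers.
\end{proof}

For a fixed pair $(a,b)$, the conditions (\ref{pair}) are linear inequalities in the single unknown $\lambda\in[0,1]$. We take the lexicographically first feasible pair and its least $\lambda$. For rational inputs, trying all pairs finds them in time $\mathrm{poly}(n)$.

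\begin{center}
\fbox{\begin{minipage}{6in}
\textbf{$\varepsilon$-Correlated Strategy Sampling Protocol}

\medskip
\textbf{Parameters}: $a,b,\lambda$ as above, $k=\lceil\log_2(2/\varepsilon)\rceil$ and $\eta=\varepsilon/4$.
\begin{enumerate}
\item Player 1 draws $m_0\in\{\lfloor2^k\lambda\rfloor,\lceil2^k\lambda\rceil\}$ with mean $2^k\lambda$, and sends one bit saying which it is.
\item For $j=1,\ldots,k$, the players run $WCF(\eta)$, and each sets
\[
m_j=\begin{cases}
\lceil m_{j-1}/2\rceil & \text{if he names Player 1 the winner,}\\
\lfloor m_{j-1}/2\rfloor & \text{if he names Player 2 the winner.}
\end{cases}
\]
\item Each player outputs $a$ if his $m_k$ is $1$, and $b$ if it is $0$.
\end{enumerate}
\end{minipage}}
\end{center}

\paragraph{Analysis}
An honest player always has $0\le m_j\le2^{k-j}$, so $m_k\in\{0,1\}$ and his output is well defined. Two honest players hold the same numbers and give the same output. Let $q$ be the probability that an honest player outputs $a$.

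\begin{Claim}\label{coin}
If both players are honest, then $q=\lambda$. If only Player 1 is dishonest, then $q\le\lambda+\varepsilon$. If only Player 2 is dishonest, then $q\ge\lambda-\varepsilon$.
\end{Claim}

We prove the claim below. The output $s$ of an honest player satisfies
\[ \av[u(s)]=v+(q-\lambda)\big(u(a)-u(b)\big). \]
By (\ref{pair}), the first coordinate of $u(a)-u(b)$ lies in $[0,1]$ and the second in $[-1,0]$. So $q=\lambda$ gives Property 1 of Definition~\ref{css}. The bound $q-\lambda\le\varepsilon$ gives $\av[u_1(s)]\le v_1+\varepsilon$ and $\av[u_2(s)]\ge v_2-\varepsilon$, and the bound $q-\lambda\ge-\varepsilon$ gives the same with the players exchanged. This is Property 2.

Besides the $k$ flips, the protocol needs only the triple $(a,b,\lambda)$, one private random choice and $k$ halvings of an integer of at most $k+1$ bits. This gives the resource bounds of Theorem~\ref{main}.

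\subsection{Proof of Claim \ref{coin}}

Consider the numbers held by an honest player. Their rounding errors are $e_0=m_0-2^k\lambda$ and $e_j=m_j-m_{j-1}/2$ for $1\le j\le k$, so
\[ q=\av[m_k]=\lambda+\sum_{j=0}^k2^{j-k}\,\av[e_j]. \]
Fix $j\ge1$ and condition on $m_{j-1}$. If it is even, then $e_j=0$. If it is odd, then $e_j=\pm1/2$, with conditional mean $w-1/2$, where $w$ is the conditional probability that the honest player names Player 1 in flip $j$.
\begin{itemize}
\item If both players are honest, then $\av[e_0]=0$ and $w=1/2$. Hence $q=\lambda$.
\item If Player 1 is dishonest, then $e_0\le1$ and $w\le1/2+\eta$. Hence $q\le\lambda+2^{-k}+2\eta\le\lambda+\varepsilon$.
\item If Player 2 is dishonest, then $\av[e_0]=0$ and $w\ge1/2-\eta$. Hence $q\ge\lambda-2\eta\ge\lambda-\varepsilon$.
\end{itemize}
This proves the claim, and with it Theorem~\ref{main}. \hfill$\Box$

\appendix
\section{Why the coin is counted as a subroutine}

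One might hope to read the time bound of \cite{KZ11} as a bound on the entire execution, coin flips included. We show that this stronger statement is false, already for payoff loss $\delta=\varepsilon^2$. We use Miller's theorem that every $WCF(\eta)$ protocol has $\exp(\Omega(\eta^{-1/2}))$ messages as $\eta\to0$ \cite[Theorem 1.1]{Mil20}.

Let $G_0$ be the game, also considered in \cite{KZ11}, in which $S_1=S_2=\{1,2\}$ and Player $i$ gets $1$ if both play $i$, and $0$ otherwise. The uniform distribution on $(1,1)$ and $(2,2)$ is a correlated equilibrium worth $1/2$ to each player.

\begin{Prop}
Suppose that the extended game of $G_0$, with any schedule of $r$ messages, has an $\varepsilon$-Nash equilibrium in finite-dimensional strategies that pays each player at least $1/2-\varepsilon^2$. Then there is a $WCF(O(\varepsilon))$ protocol with $r+O(1)$ messages. Hence $r\ge\exp(\Omega(\varepsilon^{-1/2}))$ as $\varepsilon\to0$.
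\end{Prop}

\begin{proof}
We may assume $\varepsilon\le1/2$. After the Communication Stage, a player can privately simulate the rest of his equilibrium strategy against an opponent who plays her own number and accepts. Say that he \emph{concedes} if in this simulation he plays her number and accepts. Let $C_i$ be the event that Player $i$ concedes.

The equilibrium payoffs of Players 1 and 2 are at most $\pr[C_2\setminus C_1]$ and $\pr[C_1\setminus C_2]$ respectively. So in an honest run $|\pr[C_2]-1/2|\le\varepsilon^2$, and the probability that nobody concedes is at most $2\varepsilon^2$. The two payoffs sum to at most $1$, so each is at most $1/2+\varepsilon^2$. A cheater who makes the opponent concede with probability $w$ can earn $w$ in the extended game, and therefore $w\le1/2+2\varepsilon$.

To flip a coin, the players run the Communication Stage and the two simulations. Player 2 sets $c=1$ if he concedes and $c=2$ otherwise. He then switches the likelier value of $c$ with a probability, at most $2\varepsilon^2$, that makes $c$ exactly uniform in an honest run. All of this is done unitarily, with each player keeping his workspace. Player 2 now measures $c$, announces it, and names Player $c$. If $c=1$, Player 1 names himself. If $c=2$, Player 2 sends over all his registers. Player 1 then tests whether the whole system is in the pure state $\phi$ of an honest run with $c=2$, and names Player 2 exactly when the test passes.

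Honest players agree on a uniform winner. A dishonest Player 1 is named with probability at most $1/2+2\varepsilon+2\varepsilon^2$. A dishonest Player 2 loses by announcing $c=1$, so we may assume that he always announces $c=2$. Let $\psi$ be a purification of the state before the test, and let $\Pi$ be the projector onto the event $C_1$ in the registers of Player 1. Then $\|\Pi\psi\|^2\le1/2+2\varepsilon$. In an honest run, $\|(I-\Pi)\phi\|^2=\pr[\text{not }C_1\mid c=2]\le2(2\varepsilon^2+2\varepsilon^2)$. Thus
\[
\big\|(|\phi\rangle\langle\phi|\otimes I)\,\psi\big\|\ \le\ \|\Pi\psi\|+\|(I-\Pi)\phi\|\ \le\ \sqrt{1/2+2\varepsilon}+\sqrt8\,\varepsilon,
\]
and the test passes with probability at most $1/2+O(\varepsilon)$.
\end{proof}

A recent preprint of Qiu and Gu \cite{QG26} gives $WCF(\eta)$ protocols with $\exp(O(\eta^{-1/2}))$ messages. With these as the subroutine, the equilibrium of Theorem~\ref{main} matches this lower bound up to the constant in the exponent.

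\end{document}
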